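\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Wasserstein contraction of simple slice sampling without rotational invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that simple slice sampling is a Wasserstein contraction with the optimal rate $1-1/(d+1)$ for every log-concave density in dimension $d$. Natarovskii, Rudolf and Sprungk obtained this rate under rotational invariance. Our metric is the maximum of a norm distance and a multiple of the difference of the log-densities, and the second term cannot be omitted. A corresponding sharp result holds for heavy-tailed densities with a convex negative power. For strongly convex and smooth potentials we also obtain the rate $1-1/(d+1)$ in the Euclidean metric itself, with a prefactor independent of the dimension.
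\end{abstract}

{\bf Classification. Primary: 65C40; Secondary: 60J22, 52A40, 65C05.}

\section{Introduction}

Posterior distributions in Bayesian inference are usually given by a density whose integral is unknown, and have to be explored with Markov chains. Let $G\subseteq\R^d$, let $\rho\colon G\to(0,\infty)$ be Lebesgue integrable, and consider the target distribution
\[
\pi(A)=\frac{\int_A\rho(x)\dd x}{\int_G\rho(x)\dd x},\qquad A\in\mathcal B(G).
\]
We study simple slice sampling, the idealized method behind the practical slice samplers of Neal \cite{Ne03}.

\begin{alg}\label{alg}
A transition from $X_n=x$ to $X_{n+1}$ consists of two draws:
\begin{enumerate}
\item Choose a level $T_n$ uniformly in $(0,\rho(x))$.
\item Choose $X_{n+1}$ uniformly in $G(T_n)$, where $G(t):=\{y\in G\mid\rho(y)\ge t\}$.
\end{enumerate}
\end{alg}

The transition kernel $U_\rho$ of this chain is reversible w.r.t.~$\pi$. For a metric $D$ on $G$ the Wasserstein distance is
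\[
W_D(\mu,\nu):=\inf\{\E\,D(X,Y)\mid X\sim\mu,\ Y\sim\nu\},
\]
and we write $W$ if $D$ is the Euclidean distance $|x-y|$.

Conditions for geometric and uniform ergodicity of $U_\rho$ are due to Roberts and Rosenthal \cite{RoRo99} and Mira and Tierney \cite{MiTi02}. Natarovskii, Rudolf and Sprungk \cite[Theorem~2.1]{NRS21} proved that
\begin{equation}\label{eq:NRS}
W(U_\rho(x,\cdot),U_\rho(y,\cdot))\le\Big(1-\frac1{d+1}\Big)\big||x|-|y|\big|
\end{equation}
if $-\log\rho(x)$ is a strictly increasing convex function of $|x|$. Sch\"ar \cite{Sc23} extended this to $k$-polar slice sampling and determined the contraction rate for standard multivariate $t$-distributions. The resulting spectral gap bounds carry over to many asymmetric targets, because the gap depends only on the volumes of the sets $G(t)$, see \cite{NRS21,RuSc24,Sc23}. The contraction results do not carry over in this way, since a Wasserstein distance also depends on the shape and position of these sets. Recently Hasenpflug \cite{Ha26} derived Wasserstein ergodicity bounds for slice sampling by de-initialization. That technique bounds the distance after $n$ steps by a multiple of a distance for an auxiliary process. To our knowledge, a sharp one-step contraction such as \eqref{eq:NRS} has been available only for rotationally invariant densities. We see two reasons for removing this restriction:
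\begin{enumerate}
\item Log-concave posteriors are common, but they are rarely rotationally invariant, and their level sets usually change shape with the level.
\item Wasserstein contraction is the hypothesis of concentration inequalities for ergodic averages \cite{JoOl10} and of perturbation bounds \cite{RuSc18}. For example, it is assumed in the bias analysis of flow-based slice sampling \cite[Theorem~1]{GHS26}.
\end{enumerate}

\textbf{First main result (Theorem~\ref{thm:main}):}
Let $\rho$ be any integrable log-concave function on an open convex set $G$. Let $\Delta_1$ be the diameter of $G(\|\rho\|_\infty/e)$ and put
\[
D(x,y):=\max\big\{|x-y|,\ L\,|\log\rho(x)-\log\rho(y)|\big\}.
\]
If $L\ge3d(d+1)\Delta_1$, then for all $x,y\in G$
\[
W_D(U_\rho(x,\cdot),U_\rho(y,\cdot))\le\Big(1-\frac1{d+1}\Big)D(x,y).
\]
No symmetry, smoothness or strict convexity is needed. The theorem implies \eqref{eq:NRS}, see Remark~\ref{rem:NRS}, and since $W\le W_D$ it gives Euclidean convergence at the same rate from every initial state. The rate is attained in every dimension. The metric has to involve $\rho$: there are log-concave densities for which no power of $U_\rho$ is even Lipschitz w.r.t.~a norm. Already $L\ge(d+1)\Delta_1$ yields the rate $1-1/(d+2)$, whereas for $L\le d\Delta_1/34$ and $d\ge12$ there may be no contraction at all. Theorem~\ref{thm:general} covers heavy tails. It extends the rate that Sch\"ar found for the standard $t$-distribution with $m$ degrees of freedom to all bounded $\rho$ for which $\rho^{-1/(d+m)}$ is convex.

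The couplings in \cite{NRS21,Sc23} move points along rays from the origin, which is not possible here. We use the localization lemma of Lov\'asz and Simonovits instead, to compare the uniform distributions on two sublevel sets of a convex function. Near the mode this comparison may exceed the desired bound. We show that any such excess forces a larger gain at lower density levels.

\textbf{Second main result (Theorem~\ref{thm:euclid}):}
If $-\log\rho$ is $\alpha$-strongly convex on $\R^d$ and has a $\beta$-Lipschitz gradient, then for all $n\in\mathbb N$
\[
W(U^n_\rho(x,\cdot),U^n_\rho(y,\cdot))\le\sqrt2\,\Big(\frac\beta\alpha\Big)^{3/2}\Big(1-\frac1{d+1}\Big)^n|x-y|.
\]
Both sides are Euclidean, and the prefactor does not depend on $d$. Gaussian targets show that it has to grow with $\beta/\alpha$.

Section~\ref{sec:contr} contains the contraction theorems, their proofs and the examples on sharpness. Section~\ref{sec:euclid} is devoted to the Euclidean estimate.

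\section{Wasserstein contraction}\label{sec:contr}

We write $\lambda_d$ for the Lebesgue measure, $\mu(h):=\int h\dd\mu$, $U_\rho h(x):=\int h(y)U_\rho(x,{\rm d}y)$ and
\[
\kappa:=\frac d{d+1}.
\]
Let $G\subseteq\R^d$ be non-empty, open and convex, and let $\|\cdot\|$ be an arbitrary norm on $\R^d$. For a convex function $V\colon G\to[0,\infty)$ with $\inf V=0$ and for $u>0$ set
\[
K_u:=\{x\in G\mid V(x)\le u\},\qquad v(u):=\lambda_d(K_u),\qquad\Delta_u:=\sup_{x,y\in K_u}\|x-y\|,
\]
and let $\mu_u$ be the uniform distribution on $K_u$. Given $L>0$ we use the metric
\[
D(x,y):=\max\{\|x-y\|,\ L\,|V(x)-V(y)|\}.
\]
It induces the usual topology of $G$. Thus, for distributions with finite first moments, the Kantorovich--Rubinstein theorem \cite[Theorem~11.8.2]{Du02} gives
\begin{equation}\label{eq:KR}
W_D(\mu,\nu)=\sup\{\mu(h)-\nu(h)\mid h\text{ is $1$-Lipschitz w.r.t.~}D\}.
\end{equation}
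Building a Lyapunov function into the metric is a familiar device, see for instance \cite{HaMa11}. The point of the particular metric $D$ is that nothing is lost in the rate. Recall that integrable log-concave functions are bounded.

\begin{thm}\label{thm:main}
Let $\rho\colon G\to(0,\infty)$ be integrable and log-concave, and let $V:=\log(\|\rho\|_\infty/\rho)$. If $L\ge3d(d+1)\Delta_1$, then for all $x,y\in G$
\[
W_D(U_\rho(x,\cdot),U_\rho(y,\cdot))\le\Big(1-\frac1{d+1}\Big)L\,|V(x)-V(y)|\le\Big(1-\frac1{d+1}\Big)D(x,y).
\]
If only $L\ge(d+1)\Delta_1$, the same holds with $1-\frac1{d+2}$ in place of $1-\frac1{d+1}$.
\end{thm}

The first assertion is the case $R=\infty$, $\varphi(u)=u-\log\|\rho\|_\infty$, $\Theta=1$ of the following result.

\begin{thm}\label{thm:general}
Let $R\in(1,\infty]$ and let $V\colon G\to[0,R)$ be convex with $\inf V=0$. Let $\varphi\colon[0,R)\to\R$ be strictly increasing and locally Lipschitz, with $\varphi'\le1$ a.e.~on $[0,1]$. Assume that $\rho:=\exp(-\varphi\circ V)$ is integrable and that
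\[
\Theta:=\operatorname*{ess\,sup}_{0<a<R}\ \varphi'(a)\int_a^Re^{\varphi(a)-\varphi(b)}\dd b<\infty.
\]
If $L\ge\min\{3d(d+1)\Delta_1,\ d\sup_{u>0}\Delta_u/u\}$, then for all $x,y\in G$
\begin{equation}\label{eq:general}
W_D(U_\rho(x,\cdot),U_\rho(y,\cdot))\le\kappa\,\Theta\,L\,|V(x)-V(y)|.
\end{equation}
\end{thm}

We first relate these statements to the known ones.

\begin{rem}\label{rem:NRS}
The conditions $R>1$ and $\varphi'\le1$ on $[0,1]$ are a normalization. They are achieved by passing to $cV$ and $\varphi(\cdot/c)$ with $c$ large, which changes neither $\rho$ nor $\Theta$. If $\varphi$ is convex, then $\varphi(b)-\varphi(a)\ge\varphi'(a)(b-a)$ and hence $\Theta\le1$. The densities of \cite[Theorem~2.1]{NRS21} are therefore covered, with $V(x)=c|x|$. For them $U_\rho(x,\cdot)$ and $U_\rho(y,\cdot)$ are rotationally invariant. Any coupling $(X,Y)$ of these measures yields the coupling $(|X|\xi,|Y|\xi)$, where $\xi$ is independent and uniform on the unit sphere. So their distances satisfy $W\le W_D/(cL)$, and \eqref{eq:general} implies \eqref{eq:NRS}.
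\end{rem}

\begin{example}\label{ex:heavy}
Let $m>1$ and $p:=d+m$. Suppose that $\rho$ is integrable, $\|\rho\|_\infty=1$ and $\rho^{-1/p}$ is convex. Up to normalization this includes all multivariate $t$-densities with $m$ degrees of freedom and their restrictions to open convex sets. With $V=p(\rho^{-1/p}-1)$, $R=\infty$ and $\varphi(u)=p\log(1+u/p)$ we have $\varphi'(a)=p/(p+a)$, and the integral in $\Theta$ equals $(p+a)/(p-1)$. We obtain a contraction with rate
\[
\kappa\Theta=\frac{d(d+m)}{(d+1)(d+m-1)}<1.
\]
This is the rate proved in \cite[Theorem~2.4]{Sc23} for the standard $t$-distribution in the Euclidean metric.
\end{example}

\subsection{Comparison of two slices}

In this subsection and the next, $V$, $\varphi$ and $\rho$ are as in Theorem~\ref{thm:general}. We start with two elementary lemmas.

\begin{lem}\label{lem:hom}
Every $K_u$ is bounded and has non-empty interior. For $0<a<b$,
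\[
1-\frac{v(a)}{v(b)}\le\frac{d(b-a)}b\qquad\text{and}\qquad\Delta_b\le\max\{1,b\}\,\Delta_1.
\]
\end{lem}

\begin{proof}
The set $K_u$ contains the non-empty open set $\{V<u\}$. If $V(z)=s<a$, convexity gives $z+\frac{a-s}{b-s}(K_b-z)\subseteq K_a$. Since $\inf V=0$, this yields $v(a)\ge(a/b)^dv(b)$ and $\Delta_a\ge(a/b)\Delta_b$. Integrability of $\rho$ gives $v(1)<\infty$, so all $K_u$ have finite volume. Being convex with non-empty interior, they are bounded. The two claimed inequalities follow, the first one by Bernoulli's inequality.
\end{proof}

\begin{lem}\label{lem:1d}
Let $0<t_0<t_1$ and let $w$ be affine and positive on $(0,t_1)$. Let $z(s,t)$ be the mean of the probability density proportional to $w^{d-1}$ on $(s,t)$. Put $F(t):=\int_0^tw^{d-1}$ and $p:=F(t_0)/F(t_1)$. Then
\[
(1-p)\big(z(t_0,t_1)-z(0,t_0)\big)\le\kappa\min\{t_1-t_0,\ (1-p)t_1\}.
\]
\end{lem}

\begin{proof}
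From $d\,w'F=w^d-w(0)^d$ we get
\[
d\,FF''-(d-1)(F')^2=-(d-1)w^{d-2}w(0)^d\le0,
\]
so $F^{1/d}$ is concave. Hence $F(t-s)\le F(t)\big(1-\frac{sF'(t)}{dF(t)}\big)_+^d$ for $0\le s\le t<t_1$, and integration over $s$ gives $\int_0^tF\le\kappa F(t)^2/F'(t)$. Since $z(0,t)=t-F(t)^{-1}\int_0^tF$, it follows that
\begin{equation}\label{eq:zprime}
\frac{{\rm d}}{{\rm d}t}z(0,t)=\frac{F'(t)}{F(t)^2}\int_0^tF\le\kappa.
\end{equation}
The left-hand side in the lemma equals $z(0,t_1)-z(0,t_0)$, so it is at most $\kappa(t_1-t_0)$. Moreover, \eqref{eq:zprime} gives $z(0,t)\le\kappa t$. Applying this to a translate and to a reflection of $w$ shows $z(t_0,t_1)-t_0\le\kappa(t_1-t_0)$ and $t_0-z(0,t_0)\le\kappa t_0$. The sum of these inequalities gives the second bound.
\end{proof}

The reduction to one dimension uses the localization lemma of Lov\'asz and Simonovits \cite{LoSi93}, in the form of \cite[Lemma~2.1]{KLS95}.

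\begin{lem}[Localization]\label{lem:loc}
Let $f_1,f_2\colon\R^d\to\R$ be lower semicontinuous and Lebesgue integrable, with positive integrals. Then there are $x_0,x_1\in\R^d$ and an affine function $w\colon[0,1]\to[0,\infty)$ such that
\[
\int_0^1f_i\big((1-t)x_0+tx_1\big)\,w(t)^{d-1}\dd t>0,\qquad i=1,2.
\]
\end{lem}

For $d=1$ we take $w\equiv1$. The next estimate replaces the radial coupling of \cite{NRS21}.

\begin{prop}\label{prop:slices}
Let $0<a<b$, $q:=v(a)/v(b)$ and $\gamma\ge0$. Let $h\colon G\to\R$ be continuous, bounded on $K_b$, and such that
\[
h(y)-h(x)\le\max\{V(y)-V(x),\ \gamma\|x-y\|\},\qquad x\in K_a,\ y\in K_b\setminus K_a.
\]
Then
\[
\mu_b(h)-\mu_a(h)\le\kappa\max\{b-a,\ \gamma(1-q)\Delta_b\}.
\]
\end{prop}

\begin{proof}
After adding a constant we may assume $h\ge0$ on $K_b$. Suppose that the assertion fails. Then there are $q'\in(0,q)$ and $c>0$ with
\begin{equation}\label{eq:contra}
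\mu_b(h)-\frac q{q'}\mu_a(h)>c>\kappa\max\{b-a,\ \gamma(1-q')\Delta_b\}.
\end{equation}

\emph{Reduction to a segment.} The functions
\[
f_1:=\mathbf 1_{K_a}-q'\mathbf 1_{K_b},\qquad f_2:=(h-c)\mathbf 1_{K_b}-\frac h{q'}\mathbf 1_{K_a}
\]
have positive integrals. They are bounded, and continuous outside the closed null set $\partial K_a\cup\partial K_b$. On this set we redefine $f_i$ to be $\inf f_i$, which makes $f_i$ lower semicontinuous. Take the segment and the weight $w$ provided by Lemma~\ref{lem:loc}.

The function $f_1$ is positive only in the interior of $K_a$, so the segment meets this interior. There $f_2<0$, so the segment is not a single point. A segment which meets the interior of a convex set contains at most two of its boundary points. Hence the redefinition does not affect the integrals along the segment.

Let $\nu$ be the probability measure with density proportional to $w^{d-1}$ on the part of the segment in $K_b$, and write $\nu_J$ for $\nu$ conditioned on $J$. Let $I$ be the part of the segment in $K_a$ and $p:=\nu(I)$. The inequality for $f_1$ says $p>q'$. The one for $f_2$, together with $h\ge0$, gives
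\[
\nu(h)-c>\frac p{q'}\nu_I(h)\ge\nu_I(h).
\]
In particular $p<1$.

\emph{Reduction to one side.} The part of the segment in $K_b\setminus K_a$ consists of two possibly empty intervals $J_1,J_2$, one on each side of $I$. Put $\omega_i:=\nu(J_i)/(1-p)$, so that $\omega_1+\omega_2=1$. Cut $I$ into intervals $I_1,I_2$, with $I_i$ adjacent to $J_i$ and $\nu(I_i)=p\,\omega_i$. Then
\[
\nu-\nu_I=(1-p)\sum_{i:\,\omega_i>0}\omega_i(\nu_{J_i}-\nu_{I_i}).
\]
Consequently there is an $i$ with $\omega_i>0$ and
\begin{equation}\label{eq:oneside}
(1-p)\big(\nu_{J_i}(h)-\nu_{I_i}(h)\big)>c.
\end{equation}

\emph{The one-sided estimate.} Parametrize $I_i\cup J_i$ by length w.r.t.~$\|\cdot\|$, such that up to endpoints $I_i=(0,t_0)$ and $J_i=(t_0,t_1)$. Then $t_1\le\Delta_b$, and $V(t_0)=a$ by continuity. For $0<x<t_0<y<t_1$ convexity yields
\[
\frac{V(y)-V(x)}{y-x}\le\lim_{t\uparrow t_1}\frac{V(t)-V(t_0)}{t-t_0}\le\frac{b-a}{t_1-t_0}.
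\]
Thus $h(y)-h(x)\le\max\{\frac{b-a}{t_1-t_0},\gamma\}(y-x)$. We integrate this w.r.t.~$\nu_{I_i}({\rm d}x)\nu_{J_i}({\rm d}y)$. By \eqref{eq:oneside} and Lemma~\ref{lem:1d},
\[
c<\kappa\max\Big\{\frac{b-a}{t_1-t_0},\gamma\Big\}\min\{t_1-t_0,(1-p)t_1\}\le\kappa\max\{b-a,\gamma(1-p)\Delta_b\}.
\]
Since $p>q'$, this contradicts \eqref{eq:contra}.
\end{proof}

Near the mode the second term in the maximum of Proposition~\ref{prop:slices} can be the larger one. To compensate for this we use the function
\[
g(u):=\kappa u-\mu_u(V),\qquad u>0.
\]
It vanishes if $V$ is a norm on $\R^d$, and it measures how far the epigraph of $V$ is from a cone.

\begin{lem}\label{lem:g}
The function $g$ is non-negative and non-decreasing. Moreover,
\begin{align}
\Big(1-\frac{v(a)}{v(b)}\Big)g(a)&\le\kappa(b-a),&&0<a<b,\label{eq:gup}\\
g(1)&\ge\frac{1-b}{d(d+1)}\,\frac{\Delta_b}{\Delta_1}-\frac b{d+1},&&0<b<1.\label{eq:glow}
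\end{align}
\end{lem}

\begin{proof}
Proposition~\ref{prop:slices} with $h=V$ and $\gamma=0$ gives $\mu_b(V)-\mu_a(V)\le\kappa(b-a)$. Hence $g$ is non-decreasing, and it is non-negative because $|g(u)|\le u\to0$ as $u\downarrow0$. With $q=v(a)/v(b)$ we have $\mu_b(V)\ge q\mu_a(V)+(1-q)a$. Therefore
\[
(1-q)g(a)\le(1-q)(a-\mu_a(V))\le\mu_b(V)-\mu_a(V)\le\kappa(b-a).
\]

For \eqref{eq:glow} let $\Sigma\subseteq K_b$ be a segment of length $s\Delta_1>0$, and let $t\in(0,1)$. By convexity $tK_1+(1-t)\Sigma\subseteq K_{b+t(1-b)}$. Every chord of $tK_1$ parallel to $\Sigma$ has length at most $t\Delta_1$, and adding $(1-t)\Sigma$ lengthens it by $(1-t)s\Delta_1$. Fubini's theorem gives
\[
v(b+t(1-b))\ge\Big(1+\frac{(1-t)s}t\Big)t^dv(1).
\]
It follows that
\[
g(1)+\frac1{d+1}=1-\mu_1(V)=\int_0^1\frac{v(u)}{v(1)}\dd u\ge(1-b)\int_0^1\big(t^d+s(1-t)t^{d-1}\big)\dd t.
\]
The right-hand side equals $\frac{1-b}{d+1}(1+\frac sd)$. Now let $s\to\Delta_b/\Delta_1$.
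\end{proof}

\subsection{Proof of the contraction results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Multiplying the norm and $L$ by the same constant, we may assume $\Delta_1=1$. Put $\eps:=1/L$. Each of our assumptions on $L$ implies $\eps d\le1$. Let $h$ satisfy
\[
|h(x)-h(y)|\le\max\{|V(x)-V(y)|,\ \eps\|x-y\|\}=D(x,y)/L,\qquad x,y\in G.
\]

\emph{Step 1: Differentiation in the initial level.} Let $V(x)=a$. The slice chosen in Algorithm~\ref{alg} is $K_B$, where $B:=\sup\{b<R\mid e^{-\varphi(b)}\ge T_n\}\in(a,R]$ satisfies
\[
\mathbb P(B>b)=e^{\varphi(a)-\varphi(b)}\quad(a\le b<R),\qquad\E[B-a]=\int_a^Re^{\varphi(a)-\varphi(b)}\dd b.
\]
We use this distribution of $B$ for every $a\in[0,R)$. Its mean is finite because $\Theta<\infty$. By Lemma~\ref{lem:hom} the $D$-diameter of $K_u$ is $O(1+u)$, so $U_\rho(x,\cdot)$ has a finite first moment. We have $U_\rho h=\Psi\circ V$, where
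\[
\Psi(a):=\E[\mu_B(h)]=e^{\varphi(a)}\Big(\int_a^R\mu_b(h)\varphi'(b)e^{-\varphi(b)}\dd b+C\Big).
\]
The constant $C$ accounts for a possible atom of $B$ at $R<\infty$ and does not depend on $a$. The function $\Psi$ is locally Lipschitz on $[0,R)$, and for almost every $a\in(0,R)$
\begin{equation}\label{eq:Psi}
\Psi'(a)=\varphi'(a)\big(\Psi(a)-\mu_a(h)\big)=\varphi'(a)\big(\kappa\,\E[B-a]+\E[\zeta(B)]\big),
\end{equation}
where
\[
\zeta(b):=\mu_b(h)-\mu_a(h)-\kappa(b-a),\qquad b>a.
\]
Suppose that $\E[\zeta(B)]\le0$ for all $a\in(0,R)$ and all admissible $h$. Applying \eqref{eq:Psi} to $\pm h$ then gives $|\Psi'|\le\kappa\Theta$, and \eqref{eq:general} follows from \eqref{eq:KR}. From now on fix $a\in(0,R)$.

\emph{Step 2: The loss near the mode.} Write $q_b:=v(a)/v(b)$ and
\[
\mathcal N:=\{b>a\mid\eps(1-q_b)\Delta_b>b-a\}.
\]
By Proposition~\ref{prop:slices} with $\gamma=\eps$ we have $\zeta(b)\le0$ for $b\notin\mathcal N$, and $\zeta(b)\le\kappa\eps\Delta_b$ for $b\in\mathcal N$. If $\mathcal N$ is empty, then $\E[\zeta(B)]\le0$. Lemma~\ref{lem:hom} shows that
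\begin{equation}\label{eq:bad}
b<\eps d\,\Delta_b,\qquad b\in\mathcal N.
\end{equation}
In particular $\mathcal N$ is empty if $L\ge d\sup_u\Delta_u/u$, which settles this case of Theorem~\ref{thm:general}.

Assume now $\mathcal N\ne\emptyset$. Since $\eps d\le1$ and $\Delta_b\le b$ for $b\ge1$, \eqref{eq:bad} implies $\mathcal N\subseteq(a,1)$. Thus $\eta:=\sup_{b\in\mathcal N}\Delta_b\le1$, and by definition $\mathcal N\subseteq(a,a+\eps\eta)$. On $(a,1)$ the variable $B$ has the density $\varphi'(b)e^{\varphi(a)-\varphi(b)}\le1$. Hence
\begin{equation}\label{eq:loss}
\E[\zeta(B)_+]\le\kappa\eps^2\eta^2.
\end{equation}
In the setting of Theorem~\ref{thm:main} we have $\varphi'=1$ and $\E[B-a]=1$. For $L\ge d+1$, \eqref{eq:Psi} and \eqref{eq:loss} therefore give
\[
|\Psi'|\le\frac d{d+1}+\frac d{(d+1)^3}\le\frac d{d+1}+\frac1{(d+1)(d+2)}=1-\frac1{d+2}.
\]
This proves the second assertion of that theorem.

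\emph{Step 3: The gain away from the mode.} It remains to treat $L\ge3d(d+1)$ and $\mathcal N\neq\emptyset$. Here $\eps d\le1/6$ and $\kappa\eps\le1/12$. Let $b\in\mathcal N$. By \eqref{eq:gup} and the definition of $\mathcal N$ we have $g(a)\le\kappa\eps\Delta_b$. By \eqref{eq:bad} we have $b\le1/6$ and $b/(d+1)\le\kappa\eps\Delta_b$, so \eqref{eq:glow} gives $g(1)\ge\frac52\eps\Delta_b-\kappa\eps\Delta_b$. Subtracting and taking the supremum over $b\in\mathcal N$ we find
\begin{equation}\label{eq:gain}
g(1)-g(a)\ge\eps\eta/2.
\end{equation}

Now let $b\ge1$. The function $\widetilde h:=6h-5V$ satisfies the hypothesis of Proposition~\ref{prop:slices} with $\gamma=6\eps$, because $V(y)>V(x)$ for the pairs considered there. Lemma~\ref{lem:hom} gives $\gamma(1-q_b)\Delta_b\le6\eps d(b-a)\le b-a$. Therefore $\mu_b(\widetilde h)-\mu_a(\widetilde h)\le\kappa(b-a)$. Since $h=\frac16\widetilde h+\frac56V$, the monotonicity of $g$ and \eqref{eq:gain} yield
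\[
\zeta(b)\le-\frac56\big(g(b)-g(a)\big)\le-\frac5{12}\eps\eta,\qquad b\ge1.
\]
Finally $\mathbb P(B\ge1)\ge e^{\varphi(a)-\varphi(1)}\ge1/e$. Together with \eqref{eq:loss} this gives
\[
\E[\zeta(B)]\le\frac{\eps\eta}{12}-\frac{5\eps\eta}{12e}\le0,
\]
as required in Step~1.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:main} let $\|\cdot\|$ be the Euclidean norm. Then for all $x\in G$ and $n\in\mathbb N$
\[
W(U_\rho^n(x,\cdot),\pi)\le3d(d+1)\Delta_1\,\big(V(x)+d+1\big)\Big(1-\frac1{d+1}\Big)^n.
\]
\end{cor}

\begin{proof}
Take $L=3d(d+1)\Delta_1$. By Lemma~\ref{lem:hom}, $D(x,y)\le L(1+V(x)+V(y))$. We have $\pi(V)<\infty$, because $v(u)\le u^dv(1)$ for $u\ge1$. From $g\ge0$ we get $U_\rho V\le\kappa(V+1)$, so $\pi(V)\le d$ by stationarity. Thus $W_D(\delta_x,\pi)\le L(V(x)+d+1)$. By Theorem~\ref{thm:main} the operator $U_\rho$ multiplies Lipschitz constants w.r.t.~$D$ by at most $\kappa$. The claim follows from \eqref{eq:KR} and $W\le W_D$.
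\end{proof}

\subsection{Sharpness}

Three examples address the rate, the form of the metric and the size of $L$. In all of them $\|\cdot\|$ is the Euclidean norm, and we write $x=(x_1,x')\in\R\times\R^{d-1}$.

\begin{example}\label{ex:rate}
Let $V(x)=|x|$ on $\R^d$, and let $\varphi$ be the identity or the function from Example~\ref{ex:heavy}. Then $\mu_u(V)=\kappa u$ and $\E[B]=\Theta(a+1)$, so $U_\rho V=\kappa\Theta(V+1)$. Using $h=LV$ in \eqref{eq:KR} shows that \eqref{eq:general} is an equality for all $x,y$ and every admissible $L$.
\end{example}

\begin{example}\label{ex:nonorm}
Let $d\ge2$ and $\rho=e^{-V}$ with $V(x)=\max\{|x_1|,|x'|^2\}$ on $\R^d$. Then $K_u$ is the product of $[-u,u]$ and a ball of radius $\sqrt u$. For $h(x)=|x_1|$ we get $\mu_u(h)=u/2$. Since $v(u)$ is proportional to $u^{(d+1)/2}$, we also have $\mu_u(V)=\frac{d+1}{d+3}u$. Hence $U_\rho^nh$ equals $\frac12(\frac{d+1}{d+3})^{n-1}V$ plus a constant, and
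\[
W(U^n_\rho(x,\cdot),U^n_\rho(y,\cdot))\ge\frac12\Big(\frac{d+1}{d+3}\Big)^{n-1}|V(x)-V(y)|.
\]
As $V$ is not Lipschitz, no power of $U_\rho$ has a finite contraction coefficient w.r.t.~any norm. Moreover, every metric which dominates $|x-y|$ and is not expanded by $U_\rho$ must dominate $\frac12|V(x)-V(y)|$.
\end{example}

\begin{example}
Let $d\ge12$, $G=\{x\in\R^d\mid|x'|<1+x_1/d\}$ and $N(x)=\max\{|x_1|,|x'|\}$. For $j\ge2$ consider $V=jN$ and $\rho=e^{-V}$ on $G$, so that $\Delta_1=2\sqrt2/j$. Put $a=\frac d{d+1}$, $b=\frac d{d-1}$, $x=(a,0)$ and $y=(b,0)$.

Up to a null set $G\cap\{N\le a\}$ is a centered cylinder, so the first coordinate has mean zero on it. On $G\cap\{N\le b\}$ the first coordinate divided by $b$ has a density proportional to $(1+\frac t{d-1})^{d-1}$ on $[-1,1]$. The ratio of this function to $2+t$ is increasing. So its mean is at least that of the density proportional to $2+t$, which is $1/6$.

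The measure $U_\rho(x,\cdot)$ is the mixture of the uniform distributions on $G\cap\{N\le a+E/j\}$ with $E$ standard exponential, and similarly for $y$. Comparing the means of the first coordinate, dominated convergence gives
\[
\liminf_{j\to\infty}W(U_\rho(x,\cdot),U_\rho(y,\cdot))\ge\frac b6=\frac{d+1}{12}(b-a).
\]
If $L\le d\Delta_1/34$, then $D(x,y)=\max\{1,Lj\}(b-a)\le\frac d{12}(b-a)$. Hence $U_\rho$ is not a contraction w.r.t.~$W_D$ for large $j$.
\end{example}

Thus $d\Delta_1$ is the optimal order of $L$ in the second assertion of Theorem~\ref{thm:main}. We do not know whether this order always suffices for the exact rate $1-1/(d+1)$.

\section{Euclidean estimate}\label{sec:euclid}

By Example~\ref{ex:nonorm}, an estimate with the Euclidean distance on both sides needs more than log-concavity. In this section $V\colon\R^d\to[0,\infty)$ is continuously differentiable with $V(0)=0$, and there are $0<\alpha\le\beta$ such that for all $x,y\in\R^d$
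\begin{equation}\label{eq:cond}
\frac\alpha2|x-y|^2\le V(x)-V(y)-\langle\nabla V(y),x-y\rangle\le\frac\beta2|x-y|^2.
\end{equation}
Placing the minimum at the origin is no restriction.

\begin{thm}\label{thm:euclid}
Let $V$ be as above. Let $\varphi$ be an increasing bijection of $[0,\infty)$, for instance the identity, such that $\rho:=\exp(-\varphi\circ V)$ is log-concave. Then for all $x,y\in\R^d$ and $n\in\mathbb N$
\[
W(U^n_\rho(x,\cdot),U^n_\rho(y,\cdot))\le\sqrt2\,\Big(\frac\beta\alpha\Big)^{3/2}\Big(1-\frac1{d+1}\Big)^n|x-y|.
\]
\end{thm}

\begin{rem}
The theorem can take the place of the contraction hypothesis in the bias bound of \cite[Theorem~1]{GHS26}, when the reference measure is the Lebesgue measure. Let a kernel $\widetilde U$ satisfy $\sup_xW(\widetilde U(x,\cdot),U_\rho(x,\cdot))\le\delta$ and have a stationary distribution $\widetilde\pi$ with finite first moment. Then $W(\widetilde\pi,\widetilde\pi U_\rho)\le\delta$, and the usual telescoping argument, cf.~\cite{RuSc18}, gives
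\[
W(\widetilde\pi,\pi)\le\sum_{n\ge0}W(\widetilde\pi U_\rho^n,\widetilde\pi U_\rho^{n+1})\le\sqrt2\,(\beta/\alpha)^{3/2}(d+1)\,\delta.
\]
\end{rem}

We keep the notation $K_u$, $v(u)$, $\mu_u$. Let $r(u)$ be the radius of the Euclidean ball of volume $v(u)$, with $r(0):=0$. Proposition~\ref{prop:slices} would lose a factor $d$ here, so we need a second comparison of slices. Its proof is modeled on the derivation of transport inequalities from the Pr\'ekopa--Leindler inequality in \cite{BoLe00,Ma91}. We use instead Minkowski's first inequality \cite[Theorem~7.2.1]{Sch14}: if $K$ is a convex body with outer unit normal $\mathbf n$ and surface measure $\mathcal H$, and $M$ is non-empty, compact and convex, then
\begin{equation}\label{eq:mink}
d\,\lambda_d(K)^{1-1/d}\lambda_d(M)^{1/d}\le\int_{\partial K}\max_{x\in M}\langle x,\mathbf n(y)\rangle\,\mathcal H({\rm d}y).
\end{equation}

\begin{lem}\label{lem:euclid}
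The function $r\circ V$ is $\sqrt{\beta/\alpha}$-Lipschitz, and for $a,b>0$
\[
W(\mu_a,\mu_b)\le\sqrt2\,\frac\beta\alpha\,\kappa\,|r(a)-r(b)|.
\]
\end{lem}

\begin{proof}
By \eqref{eq:cond} we have $\frac\alpha2|x|^2\le V(x)\le\frac\beta2|x|^2$. Hence $r(u)\ge\sqrt{2u/\beta}$, and $|x|^2\le2u/\alpha$ on $K_u$. Let $V(y)=u>0$. Taking $x=y-\nabla V(y)/\beta$ and $x=0$ in \eqref{eq:cond} gives
\[
|\nabla V(y)|\le\sqrt{2\beta u},\qquad\langle\nabla V(y),y\rangle\ge u+\frac\alpha2|y|^2\ge\sqrt{2\alpha u}\,|y|.
\]
By the second inequality, the radial function of $K_u$ is continuously differentiable in $u$, with derivative in $(0,(2\alpha u)^{-1/2}]$. Since $r(u)$ is the $L_d$-norm of the radial function w.r.t.~the uniform distribution on the sphere, $0<r'(u)\le(2\alpha u)^{-1/2}$. Thus $|\nabla(r\circ V)|\le\sqrt{\beta/\alpha}$ outside the origin. As $r\circ V$ is continuous, the first claim follows.

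Let $h$ be $1$-Lipschitz and fix $u>0$. Let $\sigma$ be the probability measure on $\partial K_u$ proportional to $|\nabla V|^{-1}\mathcal H$, and put $\Lambda:=v'(u)/v(u)=d\,r'(u)/r(u)$. The coarea formula gives $v'(u)=\int_{\partial K_u}|\nabla V|^{-1}\dd\mathcal H$ and
\begin{equation}\label{eq:coarea}
\frac{{\rm d}}{{\rm d}u}\mu_u(h)=\Lambda\,\big(\sigma(h)-\mu_u(h)\big).
\end{equation}

We first use the lower bound in \eqref{eq:cond}. For $t>0$ define $\chi:=u-V+th$ and $c:=t\sigma(h)+t^2/(2\alpha)$. For $x\in K_u$ and $y\in\partial K_u$,
\begin{align*}
\chi(x)&\le\langle\nabla V(y),y-x\rangle-\frac\alpha2|x-y|^2+th(y)+t|x-y|\\
&\le\langle\nabla V(y),y-x\rangle+th(y)+\frac{t^2}{2\alpha}.
\end{align*}
For $s\ge0$ let $M_s$ be the convex hull of the compact set $\{x\in K_u\mid\chi(x)\ge c+s\}$. If $M_s\ne\emptyset$, then with $\mathbf n=\nabla V/|\nabla V|$
\[
\max_{x\in M_s}\langle x,\mathbf n(y)\rangle\le\langle y,\mathbf n(y)\rangle+\frac{th(y)-t\sigma(h)-s}{|\nabla V(y)|}.
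\]
The integral of the right-hand side w.r.t.~$\mathcal H$ is $d\,v(u)-s\,v'(u)$. So \eqref{eq:mink} yields $\mu_u(\{\chi\ge c+s\})\le(1-s\Lambda/d)_+^d$. Integrating over $s\ge0$ we obtain $\mu_u(\chi)\le c+\kappa/\Lambda$, that is,
\begin{equation}\label{eq:upper}
t\big(\mu_u(h)-\sigma(h)\big)\le\frac{t^2}{2\alpha}+\frac\kappa\Lambda-\big(u-\mu_u(V)\big).
\end{equation}

Next we use the upper bound in \eqref{eq:cond}. Let $Y$ have the density $\langle y,\mathbf n(y)\rangle/(d\,v(u))$ w.r.t.~$\mathcal H$ on $\partial K_u$, and let $S$ be independent of $Y$ with density $d\,s^{d-1}$ on $[0,1]$. Then $SY\sim\mu_u$. We have $\E[\langle\nabla V(Y),Y\rangle^{-1}]=\Lambda/d$, so $\E\langle\nabla V(Y),Y\rangle\ge d/\Lambda$ by Jensen's inequality. Since $\E[1-S]=\frac1{d+1}$ and $\E[(1-S)^2]=\frac2{(d+1)(d+2)}$,
\[
u-\mu_u(V)\ge\E\Big[(1-S)\langle\nabla V(Y),Y\rangle-\frac\beta2(1-S)^2|Y|^2\Big]\ge\frac\kappa\Lambda-\frac{2\beta u}{\alpha(d+1)^2}.
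\]
Insert this into \eqref{eq:upper}, choose $t=2\sqrt{\beta u}/(d+1)$, and apply the result to $\pm h$. This gives
\[
|\mu_u(h)-\sigma(h)|\le\frac{2\sqrt{\beta u}}{\alpha(d+1)}\le\sqrt2\,\frac\beta\alpha\,\frac{r(u)}{d+1}.
\]
By \eqref{eq:coarea} we get $|\frac{{\rm d}}{{\rm d}u}\mu_u(h)|\le\sqrt2\,\frac\beta\alpha\kappa\,r'(u)$. Integration in $u$ and Kantorovich--Rubinstein duality prove the second claim.
\end{proof}

It remains to contract the sizes of the slices. For this we use the coupling of \cite{NRS21}, and we return to the chain on $\R^d$ as in the de-initialization argument of \cite[Lemma~8]{Ha26}.

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
The function $\psi:=r\circ\varphi^{-1}$ is an increasing bijection of $[0,\infty)$, and $\psi(s)$ is proportional to $\lambda_d(\{-\log\rho\le s\})^{1/d}$. By log-concavity of $\rho$ and the Brunn--Minkowski inequality, $\psi$ is concave. Therefore $\Phi_s(z):=\psi(\psi^{-1}(z)+s)$ is $1$-Lipschitz in $z$ for every $s\ge0$.

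Start Algorithm~\ref{alg} at $X_1=x$, and let $Z_n$ be the radius of the ball with the same volume as $G(T_n)$. Put $E_n:=\log(\rho(X_n)/T_n)$ and $S_n:=r(V(X_{n+1}))/Z_n$. Given the past, $E_n$ is standard exponential and $S_n$ has the density $d\,s^{d-1}$ on $[0,1]$. So all these variables are independent, $\E[S_n]=\kappa$, and
\[
Z_1=\Phi_{E_1}\big(r(V(x))\big),\qquad Z_{n+1}=\Phi_{E_{n+1}}(S_nZ_n).
\]
Define $\widetilde Z_n$ by the same recursion and the same variables, with $y$ in place of $x$. By the first claim of Lemma~\ref{lem:euclid},
\[
\E|Z_n-\widetilde Z_n|\le\kappa^{n-1}|r(V(x))-r(V(y))|\le\kappa^{n-1}\sqrt{\beta/\alpha}\,|x-y|.
\]
We have $U_\rho^n(x,\cdot)=\E[\mu_{r^{-1}(Z_n)}]$ and $U_\rho^n(y,\cdot)=\E[\mu_{r^{-1}(\widetilde Z_n)}]$. By duality and the second claim of Lemma~\ref{lem:euclid}, the distance of these measures is at most $\sqrt2\,\frac\beta\alpha\kappa\,\E|Z_n-\widetilde Z_n|$, which gives the assertion.
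\end{proof}

\begin{example}
The choice $V(x)=|x|^2/2$, $\varphi(u)=\sqrt{2u}$ gives $\rho(x)=e^{-|x|}$. By the computation in Example~\ref{ex:rate}, the left-hand side in Theorem~\ref{thm:euclid} is then at least $\kappa^n||x|-|y||$. So the rate cannot be improved.

Now let $d\ge2$, $V(x)=\frac12(\beta x_1^2+\alpha|x'|^2)$, $\rho=e^{-V}$ and $h(x)=|x'|$. If $\xi$ is uniform on the unit ball, then
\[
\mu_u(h)=\sqrt{2u/\alpha}\ \E|\xi'|\ge\sqrt{2u/\alpha}\ \E|\xi'|^2=\frac{d-1}{d+2}\sqrt{2u/\alpha}.
\]
Hence $U_\rho h(x_1,0)\ge\frac{d-1}{d+2}\sqrt{\beta/\alpha}\,|x_1|$. Letting $x_1\to\infty$ shows that the one-step Euclidean contraction coefficient is at least $\frac14\sqrt{\beta/\alpha}$. The optimal power of $\beta/\alpha$ in Theorem~\ref{thm:euclid} therefore lies between $1/2$ and $3/2$. We have not determined it.
\end{example}

\end{document}
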